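# The Expressive Power of Markov Logic in Infinite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Singla and Domingos (2007) take the meaning of a locally finite Markov logic network (MLN) to be its set of Gibbs measures. We determine exactly which sets of distributions can be defined in this way on a sequence of query atoms. They are obtained by adding independent noise to a closed convex set that is stable under conditioning on remote evidence. For each rational noise level, a single finite set of clauses, with at most two literals each and one free weight, represents all such sets with no approximation error. We also characterize the sets representable with computable weights. We then show that every metrizable Choquet simplex is the set of Gibbs measures of an MLN, and that some distributions can be represented only by MLNs with a hidden phase transition. Finally, finite weights suffice to capture entailment in unrestricted first-order logic.

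## 1 Introduction

A basic question about a representation language is what it can represent. For Markov logic (Richardson & Domingos, 2006) over a fixed finite domain, the answer is every positive distribution, since one may write a formula for each world. In an infinite domain this argument is unavailable. Finitely many formulas and weights must then determine infinitely many probabilities.

Singla and Domingos (2007) defined infinite MLNs in order to understand how much of first-order logic can be combined with graphical models. They proved that an MLN has a Gibbs measure if it is locally finite, and only one if its interactions are weak. They recovered logical entailment for locally finite knowledge bases, using Herbrand interpretations and infinite weights. They asked whether the conditions on this last result can be relaxed, and what the sets of Gibbs measures look like. Behind both questions lies that of expressive power. Local finiteness looks like a severe restriction: it excludes transitivity, and it leaves each atom with boundedly many soft constraints.

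This paper gives a complete answer for locally finite MLNs with auxiliary predicates. There are just two limitations. Because weights are finite, the query atoms must be noisy copies of some underlying variables. Because clauses are local, sufficiently remote evidence about those variables cannot move a probability appreciably outside its prior range. Every nonempty closed convex set of distributions that respects these limitations is represented exactly. No computability or stationarity assumption is needed, and one MLN with one adjustable weight suffices for each rational noise level.

After reviewing Markov logic and Gibbs measures, we state the characterization and prove its two directions. We then apply it, and the construction behind it, to non-unique MLNs and to entailment. The paper ends with a comparison to earlier work.

## 2 Background

### 2.1 Markov Logic

We use the definitions of Singla and Domingos (2007). An MLN $\mathbf L$ is a finite set of first-order formulas with real weights. Variables may be typed, and existentially quantified variables have finite domains. Each formula is converted to clauses, which share its weight equally. The ground atoms form a countable set $\mathbf S$. We write true as $+1$ and false as $-1$, so a world is an element $\omega\in\{\pm1\}^{\mathbf S}$. A ground clause of weight $w$ contributes the factor $e^w$ when true and $1$ when false.

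The MLN is *locally finite* if each ground atom shares ground clauses with only finitely many others. It is *$\sigma$-determinate* if, within each clause, every variable with an infinite domain occurs in every literal. The second property implies the first. Conversely, if such a variable is missing from a literal of a clause that has groundings, varying it gives some atom infinitely many neighbors. In a $\sigma$-determinate clause, one ground literal determines all the variables with infinite domains. Hence in a locally finite MLN there is a uniform bound on the number of ground clauses containing an atom, and these clauses can be listed effectively.

Up to constant factors, the formula $u\Leftrightarrow v$ with weight $4J$ contributes $e^{J\omega_u\omega_v}$, and the unit clause $v$ with weight $2h$ contributes $e^{h\omega_v}$. We call these a *coupling* $J$ and a *field* $h$. Parallel couplings add. Summing out the interior of a path without fields multiplies the hyperbolic tangents of its couplings.

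### 2.2 Gibbs Measures

For finite $\Lambda\subset\mathbf S$, let $\gamma_\Lambda(\cdot\mid\omega)$ be the distribution that agrees with $\omega$ outside $\Lambda$ and is proportional, inside $\Lambda$, to the product of the factors meeting $\Lambda$. A *Gibbs measure* has these as its conditional distributions. We write $\mathcal G(\mathbf L)$ for the set of Gibbs measures. A function is *local* if it depends on finitely many coordinates, and measures converge if the expectations of all local functions do.

We need three standard facts about locally finite models (Georgii, 1988).

**(G1)** The set of Gibbs measures is nonempty, convex and compact. If $\Lambda_n\uparrow\mathbf S$ and $\mu_n$ is a mixture of the distributions $\gamma_{\Lambda_n}(\cdot\mid\omega)$, then every cluster point of $(\mu_n)$ is a Gibbs measure.

**(G2)** If $f$ is local and $\mu(f)>0$ for every Gibbs measure $\mu$, then some finite $\Lambda$ satisfies $\gamma_\Lambda(f\mid\omega)>0$ for all $\omega$. This follows from (G1) by contradiction.

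**(G3)** Suppose deleting $\mathbf S'\subset\mathbf S$ leaves only finite connected components. Summing them out gives a model on $\mathbf S'$, and restriction to $\mathbf S'$ is an affine homeomorphism between the two sets of Gibbs measures. Its inverse fills in the components independently from their conditional distributions. To verify this, check the Gibbs property on finite sets consisting of a subset of $\mathbf S'$ and whole components, including all components adjacent to that subset.

## 3 Representable Sets of Measures

### 3.1 Definition

Let $\Omega=\{\pm1\}^{\{1,2,\dots\}}$, and let $\Delta_n$ be the set of distributions on $\{\pm1\}^n$.

**Definition 1.** *An MLN $\mathbf L$ with distinct ground* query atoms *$X_1,X_2,\dots$* represents *a set $K$ of measures on $\Omega$ if $K$ is the set of laws of $(X_1,X_2,\dots)$ under the measures in $\mathcal G(\mathbf L)$.*

In our constructions, and whenever computability is at issue, the query atoms are $\mathtt Q(0),\mathtt Q(s(0)),\dots$ for a unary predicate $\mathtt Q$.

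For $0<r\le1$, the *noise operator* $T_r$ flips each coordinate independently with probability $(1-r)/2$. On finitely many coordinates it is the symmetric kernel

$$T_r(x\mid z)=\prod_i\frac{1+rx_iz_i}{2}.$$

It multiplies the expectation of a product of $k$ distinct coordinates by $r^k$. Thus it is injective, and $T_rT_s=T_{rs}$.

A *constraint* is a pair $(f,j)$, where $f$ is a real function of the first $j$ coordinates. A measure $\nu$ *satisfies* it if $\nu(f1_B)\ge0$ for every event $B$ depending only on the coordinates after $j$. It suffices to check this for cylinder events $B$. The constraint is *rational* if $f$ has rational values. Let $\mathrm{Mod}(\Gamma)$ be the set of probability measures satisfying all constraints in $\Gamma$.

**Definition 2.** *A set $K'$ of probability measures on $\Omega$ is* stable *if it is nonempty, convex and closed, and for every local $f$ with $\min_{\nu\in K'}\nu(f)>0$ there is a $j$ such that every member of $K'$ satisfies $(f,j)$.*

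In words, a strict bound that holds throughout $K'$ survives any sufficiently remote evidence. A singleton $\{\nu\}$ is stable exactly when $\nu$ is uniformly mixing: for each cylinder $A$, $\nu(A\mid B)\to\nu(A)$ as $j\to\infty$, uniformly over events $B$ of positive probability that depend only on the coordinates after $j$.

**Lemma 1.** *(a) A set is stable iff it is nonempty and equals $\mathrm{Mod}(\Gamma)$ for a set $\Gamma$ of rational constraints. (b) If $K'$ is stable, so is $T_sK'$.*

*Proof.* (a) Let $K'$ be stable. For each rational local $f$ with positive minimum on $K'$, put in $\Gamma$ a constraint $(f,j)$ that holds throughout $K'$. If $\nu\notin K'$, the separation theorem gives such an $f$ with $\nu(f)<0$. Hence $K'=\mathrm{Mod}(\Gamma)$.

Conversely, $\mathrm{Mod}(\Gamma)$ is closed and convex. Suppose stability fails for $f$. For all large $n$ there are then $\nu_n\in\mathrm{Mod}(\Gamma)$ and an event $B_n$, depending on the coordinates after $n$, with $\nu_n(f\mid B_n)<0$. The measure $\nu_n(\cdot\mid B_n)$ satisfies every $(f',j)\in\Gamma$ with $j\le n$. A cluster point therefore lies in $\mathrm{Mod}(\Gamma)$ and gives $f$ a nonpositive expectation, a contradiction.

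(b) Let $X$ be a noisy copy of $Z$, whose law is in $K'$. If $f$ has positive minimum on $T_sK'$, then $T_sf$ has positive minimum on $K'$. For large $j$, independent of the law of $Z$, we get $E[f(X)\mid X_{>j},Z_{>j}]=E[T_sf(Z)\mid Z_{>j}]\ge0$. $\square$

Our main results are the following.

**Theorem 1.** *A set $K$ is represented by a locally finite MLN iff $K=T_rK'$ for some $r\in(0,1)$ and some stable $K'$.*

*Moreover, for each rational $r\in(0,1)$ there is a $\sigma$-determinate MLN $\mathbf U_r(h)$ such that every $T_rK'$ with $K'$ stable is represented by $\mathbf U_r(h)$ for some $h\in[0,1]$. Its clauses have at most two literals. One unit clause has weight $2h$, and all other weights are fixed and computable.*

**Theorem 2.** *A set $K$ is represented by a locally finite MLN with computable weights iff $K=T_r\mathrm{Mod}(\Gamma)\neq\emptyset$ for a rational $r\in(0,1)$ and a computably enumerable set $\Gamma$ of rational constraints. In that case it is represented by $\mathbf U_r(h)$ with $h$ computable.*

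For example, (G1) and (G2) also hold for absolutely summable potentials with infinite neighborhoods (Georgii, 1988, Chapter 4), so their sets of Gibbs measures are stable. After arbitrarily slight noise, any such model is represented, with all its phases, by a locally finite MLN.

Stability must hold before the noise is added. To see this, partition $\{2,3,\dots\}$ into blocks $I_k$ of size $k^2$, and let $\epsilon_k=2^{-k}(2/3)^{k^2}$. Let $\mu_a$ be the following mixture of product measures. With probability $\epsilon_k$, the coordinates in $\{1\}\cup I_k$ have mean $a$ and the others are fair. With the remaining probability, all are fair.

The measure $\mu_{1/2}=T_{1/2}\mu_1$ has a continuous positive density with respect to fair coins, so it is uniformly mixing. But for $a>1/2$ we have $\epsilon_k(1+a)^{k^2}\to\infty$. Conditioning $\mu_a$ on all of $I_k$ being true therefore sends the mean of the first coordinate to $a$, whereas its prior mean is $a\sum_k\epsilon_k<a$. By Theorem 1 and Lemma 1(b), $\{\mu_{1/2}\}$ is not representable.

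### 3.2 Necessity

We expose the noise by introducing auxiliary variables that make the atoms conditionally independent, in the manner of Edwards and Sokal (1988).

*Proof of necessity in Theorems 1 and 2.* Let $\mathbf L$ represent $K$, with each atom in at most $d$ ground clauses. Regard the factor $\phi_C$ of a ground clause $C$ as a positive function of its distinct atoms. Up to renaming, there are finitely many such functions. We can therefore choose a rational $s\in(0,1)$ such that every $a_C=T_s^{-1}\phi_C$ is positive. Choose a rational $r\in(0,1)$ with $r\ge\tanh(d\operatorname{artanh}s)$.

Given a world $\omega$, draw independently for each $C$ a vector $\xi^C\in\{\pm1\}^C$, with probability $a_C(\xi^C)T_s(\omega_C\mid\xi^C)/\phi_C(\omega_C)$. Put

$$b_v=\tanh\Big(\operatorname{artanh}(s)\sum_{C\ni v}\xi^C_v\Big)\in[-r,r].$$

Then draw independent signs $Z_i$ with means $b_{X_i}/r$.

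Let $\omega$ follow a Gibbs measure, and let $A$ be a finite set of atoms. Condition on $\omega$ outside $A$ and on the $\xi^C$ for clauses meeting $A$. The factors $\phi_C$ cancel, leaving a distribution on $\omega_A$ proportional to $\prod_{v\in A}\prod_{C\ni v}(1+s\xi_v^C\omega_v)$. This is the product measure with means $b_v$. For every finite $I$ it follows that

$$E\prod_{i\in I}X_i=E\prod_{i\in I}b_{X_i}=r^{|I|}\,E\prod_{i\in I}Z_i .$$

Hence $K=T_rK'$, where $K'$ is the set of possible laws of $Z$. If $f$ is local, so is $\tilde f(\omega)=E[f(Z)\mid\omega]$. Thus $K'$ is a continuous affine image of $\mathcal G(\mathbf L)$, and is nonempty, convex and closed.

Let $f$ depend on the first $j$ coordinates, and let $n\ge j$. Call $(f,n)$ *certified* if there is a finite $\Lambda$ such that:

1. $\gamma_\Lambda(\tilde f\mid\omega)>0$ for all $\omega$;
2. no ground clause containing an $X_i$ with $i>n$ meets $\Lambda\cup\{X_1,\dots,X_j\}$.

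Suppose this holds, and let $B$ depend only on $Z_{>n}$. Given $\omega$, the event $B$ is independent of $f(Z)$, and $P(B\mid\omega)$ does not depend on $\omega_\Lambda$. Therefore

$$E[f(Z)1_B]=E\big[\gamma_\Lambda(\tilde f\mid\omega)\,P(B\mid\omega)\big]\ge0 .$$

So certified constraints hold throughout $K'$. By (G2), every local $f$ with positive minimum on $K'$ occurs in one. Hence $K'$ is stable.

As in Lemma 1(a), the rational certified constraints define $K'$. If the weights are computable, these constraints can be enumerated, because condition 1 consists of finitely many strict inequalities between computable reals and condition 2 is decidable. $\square$

### 3.3 Sufficiency

The proof has three parts. We first show that $\sigma$-determinate clauses simulate any computable Ising network exactly. We then build finite Ising networks that approximate arbitrary noisy distributions. Finally we arrange these in a chain, in which each link corrects the errors of all earlier ones.

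**Definition 3.** *Fix a positive integer $\beta$ and a parameter $h$. A* network *is a graph of maximum degree at most five, with a coupling $\pm\beta$ on each edge and a field $0$, $\beta$ or $h$ at each vertex. An infinite network on $\mathbb N$ is* computable *if its neighbor lists, signs and field symbols are computable. Its query vertices, if any, must have field $0$ and form a computable sequence with decidable range.*

Clauses can lay out the run of a machine as a path from a vertex to its intended neighbor. However, correlation decays along the path, and the running time is unbounded. We let the run branch at every step, with couplings chosen so that the branching cancels the decay exactly.

**Lemma 2.** *For every computable network $G$ there is a $\sigma$-determinate MLN, with at most two literals per clause, whose atoms include the vertices of $G$ and for which restriction is an affine homeomorphism onto $\mathcal G(G)$. One unit clause has weight $2h$. The other weights are computable and depend only on $\beta$.*

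*Proof.* Let $f$ be a computable partial function on $\mathbb N$ with decidable domain, let $J\ne0$, and let $\mathtt A$ and $\mathtt B$ be predicates on numerals. We first give formulas whose only effect, once their auxiliary atoms are summed out, is a coupling $J$ between $\mathtt A(x)$ and $\mathtt B(x,f(x))$ for each $x$ in the domain of $f$.

*The machine.* Take a deterministic counter machine that accepts $x$ with $f(x)$ in its first register when $f(x)$ is defined, and rejects otherwise. We may assume that it halts from every configuration, reachable or not (cf. Davis, 1956). Indeed, let $E(x,n)$ be the primitive recursive function that is $0$ if the original algorithm has not answered within $n$ steps, and is a positive code for the answer otherwise. The machine repeatedly increments $n$, clears its work registers and evaluates $E(x,n)$, until the value is nonzero. It then decodes the answer.

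Apart from this outer loop, the machine needs only loops that count down a register left untouched by the loop body (Meyer & Ritchie, 1967). Such loops terminate wherever they are entered. So from any configuration the machine halts or reaches the top of the outer loop. After that, $x$ stays fixed and $n$ grows until it halts.

Write each increment, decrement and successful zero test as a rule $\rho:(p,\mathbf u)\to(p',\mathbf u')$. Here $p,p'$ are control states, and $\mathbf u,\mathbf u'$ are tuples of terms in $0$ and $s$ containing the same variables. Each rule is injective on configurations.

*The formulas.* Introduce a type of words, with constants $e_0,e_1$ and unary functions $a_{\rho b}$ for each rule $\rho$ and $b\in\{0,1\}$. Words record the history of a run, as in Bennett (1973). Define $\alpha>0$ by

$$\tanh^2\alpha\,\tanh J=\tanh(J/2).\tag{1}$$

Using new predicates $\mathtt L_p$ and $\mathtt R_p$, give coupling $\alpha$ to the following formulas, for all $\rho$ and $b$:

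$$\begin{aligned}
\mathtt A(x)&\Leftrightarrow\mathtt L_{\rm start}(x,0,\dots,0,e_b),&\quad \mathtt L_p(\mathbf u,w)&\Leftrightarrow\mathtt L_{p'}(\mathbf u',a_{\rho b}(w)),\\
\mathtt B(x,y)&\Leftrightarrow\mathtt R_{\rm start}(x,0,\dots,0,e_b,y),&\quad \mathtt R_p(\mathbf u,w,y)&\Leftrightarrow\mathtt R_{p'}(\mathbf u',a_{\rho b}(w),y).
\end{aligned}$$

Give coupling $J$ to

$$\mathtt L_{\rm accept}(x_1,\dots,x_k,w)\Leftrightarrow\mathtt R_{\rm accept}(x_1,\dots,x_k,w,x_1).$$

All these formulas are $\sigma$-determinate.

An $\mathtt L$-atom has at most one parent, since the outermost symbol of its word identifies the rule. It has finitely many ancestors, since words shorten, and finitely many descendants, since the machine halts. So the $\mathtt L$-atoms form a forest of finite complete binary trees. For each $y$, the $\mathtt R$-atoms form a copy of this forest. An $\mathtt L$-tree is joined to its $y$th copy, leaf by leaf, precisely when its run accepts with output $y$. All auxiliary components are therefore finite, and (G3) applies.

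A component adjacent to at most one $\mathtt A$- or $\mathtt B$-atom sums to a constant, by symmetry under flipping all signs. What remains is a double tree between $\mathtt A(x)$ and $\mathtt B(x,f(x))$. By (1), two parallel paths with couplings $(\alpha,J,\alpha)$ are equivalent to one coupling $J$. Applying this repeatedly, starting at the leaves, reduces the double tree to the coupling $J$, whatever its depth.

*The network.* Divide the vertices of $G$ into the query vertices and three further classes according to the field symbol. Add isolated vertices to make these three classes infinite. Name each class by a unary predicate on numerals, and impose its field by a unit clause.

Orient each edge toward its larger endpoint. Classify edges by their sign, the classes of their endpoints, and their positions in the two neighbor lists. Each of the finitely many edge classes has the form $\{(\mathtt V(x),\mathtt V'(f(x)))\}$, where $f$ is a partial injection and both $f$ and $f^{-1}$ are computable with decidable domains.

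For each edge class take a new predicate $\mathtt B$, and choose $J>0$ with $\tanh^2J=\tanh\beta$. Use the formulas above to couple $\mathtt V(x)$ to $\mathtt B(x,f(x))$ with strength $J$. Use them again to couple $\mathtt V'(y)$ to $\mathtt B(f^{-1}(y),y)$ with strength $\pm J$, according to the sign of the class. Summing out the $\mathtt B$-atoms and the added vertices leaves exactly $G$. $\square$

The *terminals* of a finite network are distinguished, pairwise nonadjacent vertices of degree one and field $0$. Let $\mathsf C\subset[0,1]$ be the middle-thirds Cantor set. Distances between distributions are taken in $\ell^1$.

**Lemma 3.** *For each $m\in(0,1)$ there is a $\beta$ with the following property. For every $k$, every continuous map $h\mapsto\nu_h$ from $\mathsf C$ to $\Delta_k$, and every $\epsilon>0$, some finite network with $k$ terminals has terminal law within $\epsilon$ of $T_m\nu_h$ for all $h\in\mathsf C$.*

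*Proof.* Put $t=\tanh\beta$. Let $M$ be the average spin of the Ising model on the $N\times N$ torus, with coupling $\beta$ and no field. We use the classical fact that $\liminf_N E[M^2]\to1$ as $\beta\to\infty$. It follows from the Peierls estimate for the grid with free boundary (Griffiths, 1964), since adding ferromagnetic edges increases correlations (Griffiths, 1967).

Let $\varrho$ be a subsequential limit of the laws of $M$. It is symmetric. Let $a$ be the largest point of its support, and fix $\beta$ so large that $at\ge m$.

Let $\mathcal T$ be the closure of the set of terminal laws of finite networks that do not use the field $h$. The first three steps show that $T_m\Delta_k\subset\mathcal T$.

*Step 1.* Let $b\ge k$, and let $H$ be a polynomial of degree at most two in $u_1,\dots,u_b$, without constant term. We claim that $\mathcal T$ contains the distribution

$$P_H(y)\propto\int e^{H(u)}\prod_{i\le k}\frac{1+tu_iy_i}{2}\;d\varrho^{\otimes b}(u).$$

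Take $b$ disjoint tori, with average spins $\mathbf M=(M_1,\dots,M_b)$. Join terminal $i$ to the origin of torus $i$ by a positive edge, and call the resulting distribution $P$. By translation invariance, the terminals are independent given $\mathbf M$, with means $tM_i$.

Let $\eta=\operatorname{artanh}(t^\ell)$, where $\ell\ge2$. A path of $\ell$ edges implements a coupling $\pm\eta$. A pendant path of $\ell-1$ edges, ending at a vertex with field $\beta$, implements a field $\pm\eta$. For each monomial of $H$ with coefficient $c$, attach $\lfloor|c|/\eta\rfloor$ such paths with the sign of $c$, at independent uniformly random sites of the relevant tori. Summing out the paths multiplies $P$ by a constant times $e^{\hat H}$, where $|\hat H|\le\sum|c|$.

Fix the spins of the tori. Over the random sites, $\hat H$ then has mean $H(\mathbf M)+O(\eta)$ and variance $O(\eta)$, with constants depending only on $H$. For large $N$, with probability at least $1/2$ the sites are distinct and avoid the origins. Hence some choice of sites with this property satisfies

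$$E_P\big[(\hat H-H(\mathbf M))^2\big]=O(\eta).$$

The resulting graph has maximum degree five. Its terminal law is within $O(\sqrt\eta)$ of that of $P$ reweighted by $e^{H(\mathbf M)}$. Letting $N\to\infty$ along the subsequence, and then $\eta\to0$, proves the claim.

*Step 2.* Take $H(u)=\lambda\sum_iu_i^2+H_0(u/a)$, where $H_0$ has degree at most two. As $\lambda\to\infty$, the normalized measure $e^{\lambda u^2}d\varrho$ tends to the uniform distribution on $\{\pm a\}$. Therefore $T_{at}\nu\in\mathcal T$ whenever $\nu$ is the marginal on the first $k$ coordinates of a distribution proportional to $e^{H_0}$ on $\{\pm1\}^b$.

*Step 3.* These marginals are dense in $\Delta_k$ (Younes, 1996; Le Roux & Bengio, 2008). For completeness, rescale a positive target $\nu$ so that all its values exceed $1$. For each $z\in\{\pm1\}^k$, add a hidden variable $v_z\in\{0,1\}$ and the term $v_z[\log(\nu(z)-1)+\lambda(z\cdot x-k)]$. Summing out the hidden variables gives $x$ the weight $\prod_z[1+(\nu(z)-1)e^{\lambda(z\cdot x-k)}]$, which tends to $\nu(x)$ as $\lambda\to\infty$. Hence $\mathcal T\supset T_{at}\Delta_k\supset T_m\Delta_k$.

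*Step 4.* Choose a continuous $\Psi:[-1,1]\to\Delta_k$ with $\Psi(m\tanh h)=\nu_h$ for $h\in\mathsf C$. For $z\in\{\pm1\}^d$ with average $\bar z$, put $\nu^*(x,z)=2^{-d}\Psi(\bar z)(x)$. Suppose $k+d$ terminals have law $T_m\nu^*$, and give the last $d$ of them the field $h$. The first $k$ then have law

$$\sum_z\prod_{j\le d}\frac{1+z_j\,m\tanh h}{2}\;T_m\Psi(\bar z).$$

This is a Bernstein polynomial, and it converges to $T_m\nu_h$ uniformly in $h$ as $d\to\infty$. Fix a large $d$, and then approximate $T_m\nu^*$ closely enough using Steps 1–3. $\square$

*Proof of sufficiency in Theorems 1 and 2.* By Lemma 1(b) we may increase $r$, so assume it is rational. Fix a rational $m\in(r,1)$ and take $\beta$ from Lemma 3.

*Coding the constraints.* Computably list the rational constraints as $c_i=(f_i,j_i)$, with $j_i\le i$ and each constraint occurring infinitely often. For $h\in\mathsf C$, let $\Gamma_h$ consist of the $c_i$ for which the $i$th ternary digit of $h$ is $2$. Every set $\Gamma$ of rational constraints is some $\Gamma_h$. If $\Gamma$ is computably enumerable, we can take $h$ computable: set digit $i$ to $2$ iff $c_i$ is enumerated within $i$ steps.

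By Lemmas 1(a) and 2, it now suffices to construct one computable network $G$ that represents $T_r\mathrm{Mod}(\Gamma_h)$ whenever this set is nonempty.

Let $D_n'(h)\subset\Delta_n$ be the set of distributions satisfying the constraints selected by the first $n$ digits of $h$, and let $D_n(h)=T_rD_n'(h)$. These are rational polytopes, computable from those digits. We suppress $h$ from the notation. The definition gives two properties.

1. If $q\in D'_{n+1}$, then its conditionals given the last coordinate, where defined, lie in $D'_n$. So does its marginal on the first $n$ coordinates.
2. A measure lies in $T_r\mathrm{Mod}(\Gamma_h)$ iff, for every $n$, its marginal on the first $n$ coordinates lies in $D_n$.

*The invariant.* We construct finite networks $G_0\subset G_1\subset\cdots$. The network $G_n$ has query vertices $X_1,\dots,X_n$ and a further set $Y_n$ of terminals, called *ports*. Let $F_n(x,y)$ be the joint law of its query vertices and ports. For $w\in\{\pm1\}^{Y_n}$ define

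$$\pi_n^w(x)=\frac1{\kappa_n(w)}\sum_yF_n(x,y)\,T_m(y\mid w),$$

where $\kappa_n(w)$ normalizes the sum. Let $A_n$ be the convex hull of the $\pi_n^w$. For every $h$ with $D_n\ne\emptyset$ we require:

**(I)** $D_n$ lies in the interior of $A_n$.

**(II)** Each conditional distribution $F_n(\cdot\mid y)$ is at distance less than $2^{-n}$ from $D_n$.

Interiors are taken in the affine space of vectors with sum one. The empty network $G_0$ satisfies both requirements.

We obtain $G_{n+1}$ by attaching a finite network with terminals $(Y_n,X_{n+1},Y_{n+1})$, identifying the two copies of $Y_n$. If its terminal law is $p$, then

$$F_{n+1}(x,x',y')\propto\sum_yF_n(x,y)\,p(y,x',y').\tag{2}$$

*Choosing $p$ for one $h$.* Assume $D_{n+1}\neq\emptyset$, so that $D_n\ne\emptyset$ as well. Let $W$ be the convex hull of the distributions $\pi^w_n(x)\,T_m(x'\mid z)$, over all $w$ and $z=\pm1$. We claim that $D_{n+1}$ lies in the interior of $W$.

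Let $q=T_rq'$ with $q'\in D'_{n+1}$, and apply $T_m^{-1}$ to the last coordinate of $q$. Since $r/m<1$, the result is a distribution in which both values of the last coordinate have positive probability. Its two conditionals are images under $T_r$ of mixtures of conditionals of $q'$. They therefore lie in $D_n$, and so in the interior of $A_n$. Both the positivity and the membership in $A_n$ persist when $q$ is perturbed slightly. Reapplying $T_m$ proves the claim.

We can thus choose $q_1,\dots,q_k\in W$, each at distance less than $2^{-n-1}$ from $D_{n+1}$, whose convex hull contains $D_{n+1}$ in its interior. Write them as convex combinations

$$q_e(x,x')=\sum_{w,z}\lambda_e(w,z)\,\pi_n^w(x)\,T_m(x'\mid z).$$

Choose words $w_1,\dots,w_k\in\{\pm1\}^{Y_{n+1}}$, and set

$$p(y,x',y')\propto\sum_{e,w,z}\frac{\lambda_e(w,z)}{\kappa_n(w)}\,T_m(y\mid w)\,T_m(x'\mid z)\,T_m(y'\mid w_e).$$

This is the image of a distribution under $T_m$. Substituting in (2) gives

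$$F_{n+1}(x,x',y')=\frac1k\sum_eq_e(x,x')\,T_m(y'\mid w_e).$$

Every conditional given $y'$ is a mixture of the $q_e$, so (II) holds. Also,

$$\pi_{n+1}^{w_e}\propto\sum_{e'}T_{m^2}(w_e\mid w_{e'})\,q_{e'},$$

which tends to $q_e$ as the Hamming distances between the words grow. With enough ports, (I) holds too.

*Choosing one network for all $h$.* Call $(h,p)$ *good* if $D_{n+1}(h)$ is empty or if (I) and (II) hold at stage $n+1$. Since $D_{n+1}$ is locally constant in $h$, this is an open condition on $h$ and positive $p$. By compactness, $\mathsf C$ splits into finitely many clopen sets, on each of which a single $p$ of the form $T_m\nu$ is good. Adding independent fair ports changes neither requirement, so these $p$ may be given the same number of ports.

They form a continuous family whose graph is a compact set of good pairs. Lemma 3 therefore supplies one finite network that is good for all $h\in\mathsf C$.

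Such a network can be found by exhaustive search. Requirement (I) says that $\max_wu\cdot\pi^w_{n+1}>\max_{q\in D_{n+1}}u\cdot q$ for every unit vector $u$ with zero sum. For a given candidate, both requirements thus assert that certain computable functions are positive on effectively compact sets. If this is true, it can be verified in finite time. Each vertex receives all its edges within two consecutive stages, so $G=\bigcup_nG_n$ is computable.

*The Gibbs measures.* Suppose $\mathrm{Mod}(\Gamma_h)\ne\emptyset$, so that every $D_n$ is nonempty. Let $\Lambda_n$ be the vertex set of $G_n$ without its ports. These sets exhaust $G$, and $Y_n$ separates $\Lambda_n$ from the rest of $G$.

Under any Gibbs measure, the law of $X_1,\dots,X_n$ is a mixture of the $F_n(\cdot\mid y)$. By (II), it is within $2^{-n}$ of $D_n$. By property 1, the law of $X_1,\dots,X_j$ is then within $2^{-n}$ of $D_j$ for all $n\ge j$, so it lies in $D_j$. By property 2, the law of the whole sequence lies in $T_r\mathrm{Mod}(\Gamma_h)$.

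Conversely, let $\mu\in T_r\mathrm{Mod}(\Gamma_h)$. By (I), its marginal on the first $n$ coordinates is a mixture of the $\pi_n^w$, and hence of the $F_n(\cdot\mid y)$. Thus some mixture of the $\gamma_{\Lambda_n}(\cdot\mid\omega)$ agrees with $\mu$ on $X_1,\dots,X_n$. By (G1), a cluster point of these mixtures is a Gibbs measure, and it gives the query vertices the law $\mu$. $\square$

### 3.4 Non-unique MLNs

We now consider the whole set $\mathcal G(\mathbf L)$, including the auxiliary atoms. It is always a metrizable Choquet simplex, that is, a compact convex metrizable set in which each point is a unique mixture of extreme points (Georgii, 1988, Chapter 7). There is no other restriction on its shape.

**Theorem 3.** *There is a $\sigma$-determinate MLN $\mathbf V(h)$, with one free weight, such that every nonempty metrizable Choquet simplex is affinely homeomorphic to $\mathcal G(\mathbf V(h))$ for some $h$.*

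*Proof.* For row-stochastic matrices $P_n$, let $\varprojlim P_n$ be the set of sequences of probability vectors with $v_n=v_{n+1}P_n$. Every metrizable Choquet simplex has this form, with $P_n$ of size $(n+1)\times n$ (Lazar & Lindenstrauss, 1971; the finite-dimensional case is immediate).

Let $\|\cdot\|$ denote the largest $\ell^1$ norm of a row. If $\sum_n\|P_n-P_n'\|<\infty$, the two inverse limits are affinely homeomorphic (Cortez & Rivera-Letelier, 2010, Lemma 9). This holds for matrices of any sizes. The map is $v'_n=\lim_kv_kP'_{k-1}\cdots P'_n$, which converges uniformly, and its inverse is defined symmetrically.

We may therefore round the entries of $P_n$ to multiples of $4^{-n}$. Let successive finite blocks of digits of $h\in\mathsf C$ computably specify such matrices $P_n(h)$, so that every sequence of them occurs.

Take $m=1/2$ and build a chain of networks $G_n$ as before, without query vertices, starting from an empty $G_1$. At stage $n$ we also choose words $w_{n,1},\dots,w_{n,n}\in\{\pm1\}^{Y_n}$. Let $F_n$ be the law of $Y_n$ in $G_n$, and define stochastic matrices

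$$E_n(e,y)=\frac{F_n(y)\,T_m(y\mid w_{n,e})}{\kappa_n(w_{n,e})},\qquad R_n(y,e)=\frac{T_m(y\mid w_{n,e})}{\sum_{e'}T_m(y\mid w_{n,e'})}.$$

Let $Q_n$ be the conditional law of $Y_n$ given $Y_{n+1}$ in $G_{n+1}$. For all $h$ we require

$$\|Q_n-R_{n+1}P_nE_n\|<2^{-n},\qquad\|E_{n+1}R_{n+1}-I\|<2^{-n}.\tag{3}$$

Consider the terminal law

$$p(y,y')\propto\sum_{e',e}\frac{P_n(e',e)}{\kappa_n(w_{n,e})}\,T_m(y\mid w_{n,e})\,T_m(y'\mid w_{n+1,e'}).$$

It gives $(Y_n,Y_{n+1})$ a joint law proportional to $\sum_{e'}(P_nE_n)(e',y)\,T_m(y'\mid w_{n+1,e'})$. Hence $Q_n=R_{n+1}P_nE_n$, and row $e$ of $E_{n+1}R_{n+1}$ has entries proportional to $T_{m^2}(w_{n+1,e}\mid w_{n+1,e'})$. So (3) holds if the new words are far enough apart. Since $p$ is continuous in $h$, Lemma 3 gives a finite network satisfying (3), and exhaustive search finds one.

A Gibbs measure of $G=\bigcup_nG_n$ is determined by the laws of the $Y_n$, which form an element of $\varprojlim Q_n$. Conversely, any such element extends, by filling in the finite sets $\Lambda_n$, to consistent laws on the $G_n$, and so to a Gibbs measure. Thus

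$$\mathcal G(G)\cong\varprojlim Q_n\cong\varprojlim R_{n+1}P_nE_n\cong\varprojlim P_nE_nR_n\cong\varprojlim P_n .$$

The second and fourth equivalences use (3), and the third regroups the same sequence of maps. Lemma 2 converts $G$ into an MLN. $\square$

Non-uniqueness may be unavoidable even when the goal is to model a single distribution. In the next example, remote evidence can fix either of two parities. An MLN with a unique measure would have to commit to both in advance.

**Theorem 4.** *There is a measure $\mu$ such that $\{\mu\}$ is representable, but every locally finite MLN representing it has more than one Gibbs measure.*

*Proof.* Put $\epsilon=1/200$. Let $\Phi_0=0$, and let $\Phi_j\in\{0,1,2\}$, $j\ge1$, be independent flags with $P(\Phi_j=1)=P(\Phi_j=2)=\epsilon2^{-j}$. Let $\ell_0,\ell_1,\dots$ be independent fair signs, with one exception. At the first $j$ with $\Phi_j\ne0$, if there is one, set $\ell_j=\ell_0\cdots\ell_{j-1}$ when $\Phi_j=1$, and $\ell_j=\ell_1\cdots\ell_{j-1}$ when $\Phi_j=2$.

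Given all the flags and $\ell_0,\dots,\ell_k$, the signs from $\ell_{k+2}$ onward are independent and fair, because an exceptional product in that range contains the free sign $\ell_{k+1}$. So the pairs $(\ell_j,\Phi_j)$ with $j\le k$ are independent of those with $j\ge k+2$.

Encode pair $j$ as a block, by writing it in three bits and repeating each bit an odd number of times. Use enough repetitions that majority decoding after $T_{1/2}$ fails with probability at most $\epsilon^24^{-j}$. Let $\nu$ be the law of the concatenated blocks, and let $\mu=T_{1/2}\nu$. The set $\{\nu\}$ is stable, so $\{\mu\}$ is representable by Theorem 1.

Write $\hat\ell_j,\hat\Phi_j$ for the decoded values. For $j\ge1$, the event $\hat\Phi_j=1$ has probability at least $\epsilon2^{-j-1}$. Given this event:

- block $j$ is decoded wrongly with probability at most $\epsilon$;
- some earlier block is decoded wrongly with probability at most $2\epsilon^2$;
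- $\Phi_j=1$ and some earlier flag is nonzero with probability at most $4\epsilon$.

The same bounds hold for the flag value $2$. Hence

$$E[\hat\ell_0\cdots\hat\ell_j\mid\hat\Phi_j=1]\ge0.9,\qquad E[\hat\ell_1\cdots\hat\ell_j\mid\hat\Phi_j=2]\ge0.9.\tag{4}$$

Suppose a locally finite MLN with a unique Gibbs measure $P$ represents $\{\mu\}$. Let $\Lambda$ be a finite set containing blocks $0,\dots,n$ and no other query atoms. Define the local functions

$$u=\gamma_\Lambda(\hat\ell_0\cdots\hat\ell_n\mid\cdot),\qquad v=\gamma_\Lambda(\hat\ell_1\cdots\hat\ell_n\mid\cdot).$$

For $j>n$, (4) gives $E[\,|u|\mid\hat\Phi_j=1]\ge0.9$. By (G1) and uniqueness, $P(\cdot\mid\hat\Phi_j=1)\to P$ as $j\to\infty$. Thus $E|u|\ge0.9$, and likewise $E|v|\ge0.9$.

Random signs $U,V$ always satisfy $|E[UV]|\ge|EU|+|EV|-1$. Applying this under $\gamma_\Lambda$ gives $E|\gamma_\Lambda(\hat\ell_0\mid\cdot)|\ge0.8$. But as $\Lambda\uparrow\mathbf S$, (G1) and uniqueness force $\gamma_\Lambda(\hat\ell_0\mid\cdot)$ to converge uniformly to $E\hat\ell_0=0$. This is a contradiction. $\square$

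## 4 Entailment and Inference

Theorems 1 and 2 let us capture entailment with finite weights, and with no restriction on the knowledge base or its interpretations. We use one query atom for each sentence, so that the represented measures are noisy versions of probabilities on sentences in the sense of Gaifman (1964). Let $\varphi_1,\varphi_2,\dots$ effectively list the sentences of a computable first-order language.

**Theorem 5.** *Let $r\in(0,1)$ be rational, and let $\mathbf{KB}$ be any satisfiable set of sentences. There is an $h$ such that, for every $i$:*

1. *If $\mathbf{KB}\models\varphi_i$, every Gibbs measure of $\mathbf U_r(h)$ makes $X_i$ true with probability $(1+r)/2$.*
2. *Otherwise, some Gibbs measure makes $X_i$ true with probability $(1-r)/2$.*

*If $\mathbf{KB}$ is computably enumerable, $h$ can be taken computable.*

*Proof.* Let $\Gamma$ contain the constraint $(-1_{\{z\}},j)$ for each assignment $z$ of truth values to $\varphi_1,\dots,\varphi_j$ that is inconsistent with $\mathbf{KB}$. By the compactness theorem, $\mathrm{Mod}(\Gamma)$ consists of all measures supported on the truth-value sequences of models of $\mathbf{KB}$. It is nonempty, and so stable by Lemma 1(a). Theorem 1 gives an $h$ for which $\mathbf U_r(h)$ represents $T_r\mathrm{Mod}(\Gamma)$, and both claims follow. If $\mathbf{KB}$ is computably enumerable, so is $\Gamma$, by the completeness theorem, and Theorem 2 applies. $\square$

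**Corollary.** *For every $\epsilon>0$ there is a $\sigma$-determinate MLN with computable weights for which no algorithm, given $i$, returns a rational number within $1/2-\epsilon$ of the probability of $X_i$ under some Gibbs measure. This holds even if the measure may depend on $i$. In particular, the MLN has no computable Gibbs measure.*

*Proof.* Take $r>1-2\epsilon$, and let $\mathbf{KB}$ be Robinson arithmetic. The answer would exceed $1/2$ for provable sentences and be less than $1/2$ for refutable ones. But these two sets are recursively inseparable (Smullyan, 1958). $\square$

## 5 Related Work

Singla and Domingos (2007) give sufficient conditions for existence and uniqueness, and compare infinite MLNs with directed relational languages. Later work on the expressiveness of Markov logic concerns finite domains (Kuželka, 2020) or sequences of growing finite domains (Koponen, 2025). We know of no earlier characterization under the Gibbs semantics.

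The closest results are approximation theorems. Künsch, Geman and Kehagias (1995) show that hidden Markov random fields are dense among stationary fields on a lattice. Boltzmann machines approximate every distribution on finitely many bits (Younes, 1996; Le Roux & Bengio, 2008). De las Cuevas and Cubitt (2016) simulate arbitrary finite spin systems in the low-energy sector of planar Ising models, with couplings that grow with the desired accuracy. Theorem 1 gives a necessary and sufficient condition for exact representation in infinite volume. It controls all Gibbs measures at once, and it uses a single finite description.

Gayral, Sablik and Taati (2023) use computability to characterize the sets of zero-temperature limit measures of uniformly chaotic finite-range lattice models. Theorem 2 is similar in spirit, but concerns fixed finite weights. Theorem 3 is an analogue for Gibbs measures of realization theorems for invariant measures (Downarowicz, 1991; Cortez & Rivera-Letelier, 2010), and shares the inverse-limit method of the latter.

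Several devices in the proofs have earlier sources. Equation 1 is a fixed-point condition of the kind used for hierarchical lattices (Berker & Ostlund, 1979). Using the phase of a large subgraph as one logical bit is familiar from hardness reductions (Sly, 2010). Storing an infinite sequence in one real weight through a Cantor encoding appears in the study of analog neural networks (Siegelmann & Sontag, 1994).

## 6 Conclusion

Locally finite MLNs represent exactly the noisy images of stable sets of measures, and one MLN with one free weight represents all of them at a given rational noise level. Computable weights correspond to computably enumerable constraints. The set of Gibbs measures can be any metrizable Choquet simplex, and finite weights are enough for first-order entailment.

Our construction uses exhaustive search and gives no useful bounds on size. It would be valuable to find efficient versions for natural classes of distributions. Theorem 4 also leaves a definite question: which of the representable distributions arise from MLNs with a unique Gibbs measure?
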